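# Dempster's Rule with Conflict as Negation: Completeness of Affine Logic over General Frames and Independence over the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boldrin and Sossai turned the Łukasiewicz combination of possibility distributions into a connective, and asked for a similar treatment of Dempster's rule. We apply their construction to belief functions given by random sets, reading negation as total conflict and letting atoms range over all truth values. Our first result is that the laws valid over all frames are exactly those of affine logic without exponentials, both propositional and first order. One infinite frame suffices, and its quantale contains every nontrivial algebra of affine logic of size at most the continuum. The propositional calculus stays complete when negation means conflict above a threshold, provided all thresholds are allowed. Our second result concerns the real line. There the propositional calculus is complete under the continuum hypothesis, and incomplete if Lebesgue measure extends to every countable family of sets. Hence ZFC, if consistent, does not decide the validity of a certain sequent in three atoms.

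## 1 INTRODUCTION

Most logics of belief functions describe a single state of information. This is the case for [Godo, Hájek and Esteva 03], [Bílková et al. 22] and [Dubois, Godo and Prade 23]. Combination of evidence appears in [Saffiotti 92], and the logic of [Sossai, Bison and Chemello 01] encodes the unnormalized form of Dempster's rule. These systems reason about stated degrees of belief.

An algebraic route was opened in [Boldrin and Sossai 95]. Information states form a monoid under combination, and some states are inconsistent. The phase semantics of [Girard 87] then yields a quantale of truth values, in which $\otimes$ merges distinct sources and $\neg$ expresses conflict. Boldrin and Sossai carried this out for possibility distributions and obtained a complete Gentzen calculus, DPL. They named the Dempster–Shafer operator as a target, and described the possibilistic case as the easier first step.

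We determine the laws of the quantales that arise from Dempster's rule. They are the theorems of *affine logic*, that is, multiplicative-additive linear logic with weakening. Soundness is automatic. Completeness is not, because the usual proof builds a monoid out of formulae, whereas here the monoid is given and negation quantifies over all random sets on the frame. Concrete semantics can validate more than affine logic: this happens for possibility distributions and for the games of [Blass 92]. We know of no earlier completeness theorem of this kind for Dempster's rule.

The frame matters. With total conflict as negation, the picture is as follows.

| Frame | Valid propositional sequents |
|---|---|
| finite or countable | classical logic |
| the tree frame of par. 2.1, or all frames | affine logic |
| $\mathbb R$, under the continuum hypothesis | affine logic |
| $\mathbb R$, under a measure extension axiom | strictly more than affine logic |

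Our atoms stand for arbitrary truth values, so the theorems concern the general laws of combination. We do not axiomatize a language with numerical constants. We also leave open the logic of finite frames with a positive conflict tolerance.

The propositional results are stated in par. 2 and the predicative one in par. 3. The proofs are in par. 4.

## 2 THE PROPOSITIONAL SYSTEM

### 2.1 THE SEMANTICS

The language has countably many atoms:

formula ::= atom | **0** | **1** | $\neg$ formula | formula & formula | formula $\oplus$ formula | formula $\otimes$ formula

Let $\Omega=2^{\mathbb N}$ carry the fair coin measure $P$. A *null set* is a Borel subset of $\Omega$ of measure zero. Every standard Borel probability space is a measure-preserving image of $\Omega$, so any such space may replace $\Omega$ in the next definition.

**Def. 1** *A* frame *is a nonempty measurable space $W$ in which any countably many events are preimages of Borel sets under one measurable map onto a standard Borel space. A* source *is a measurable set $X\subseteq\Omega\times W$, with sections $X(\omega)\subseteq W$. We put*

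$$|X|=P\{\omega:X(\omega)\neq\emptyset\},\qquad (XY)(\omega,\omega')=X(\omega)\cap Y(\omega').$$

Finite sets, $\mathbb R$ and arbitrary products of these are frames. The condition on $W$ makes the set in the definition of $|X|$ analytic, hence $P$-measurable.

Sources are the multivalued mappings of [Dempster 67], and $XY$ is their unnormalized combination. An event $E$ is identified with the source $\Omega\times E$. Plausibility and (unnormalized) belief are

$$Pl_X(E)=|XE|,\qquad Bel_X(E)=1-Pl_X(W\setminus E).$$

Since $|XY|=\int Pl_X(Y(\omega))\,dP(\omega)$, we may identify sources with the same plausibility function. They then form a commutative monoid $M(W)$ with unit $W$.

**Def. 2** *Let $I\subseteq M(W)$ be an ideal, i.e. $I\cdot M(W)\subseteq I$. For $\mathcal S\subseteq M(W)$ let $\mathcal S^I=\{X:X\mathcal S\subseteq I\}$. The sets $\mathcal A=\mathcal A^{II}$ are the* facts*. They form the quantale $Q(W,I)$, with*

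$$\neg\mathcal A=\mathcal A^I,\quad \mathcal A\otimes\mathcal B=(\mathcal A\mathcal B)^{II},\quad \bigwedge\mathcal A_i=\bigcap\mathcal A_i,\quad \bigvee\mathcal A_i=\Big(\bigcup\mathcal A_i\Big)^{II},$$

*top $M(W)$ and bottom $I$. For $0\le c<1$ let $\bot_c=\{X:|X|\le c\}$ and $Q_c(W)=Q(W,\bot_c)$. We write $\bot$ for $\bot_0$ and $Q(W)$ for $Q_0(W)$.*

The quantale $Q(W)$ is the direct analogue of the possibilistic one, since only the zero function is inconsistent. We have $XY\in\bot$ exactly when $X$ and $Y$ are not combinable in the sense of [Shafer 76]. Normalization multiplies $Pl_X$ by a positive constant, so it does not affect membership in a fact of $Q(W)$.

The facts $\{X:Bel_X(E)=1\}$ form a Boolean subalgebra of $Q(W)$. On a countable frame there are no others, because $XY\in\bot$ iff no atom of the frame has positive plausibility for both sources.

For $c>0$ degrees of belief become visible. If $0\le\alpha\le1-c$, then $\{X:Bel_X(E)\ge\alpha\}$ is a fact of $Q_c(W)$. On a one-point frame, $\alpha\mapsto\{X:|X|\le c^{1-\alpha}\}$ is an isomorphism from the Łukasiewicz interval onto $Q_c(W)$.

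**Def. 3** *An* interpretation *in $Q(W,I)$ assigns a fact to each atom. It extends to formulae, with & as meet and $\oplus$ as join. The* formula of the sequent *$\Gamma\vdash\Delta$ is the $\otimes$-product of the members of $\Gamma$ and the negations of the members of $\Delta$. The sequent* holds *if its formula has value $I$. It is* valid *if it holds in every interpretation.*

An *affine algebra* is a bounded lattice with an order-reversing involution $\neg$ and a commutative monoid operation with unit $1$, such that $ab=0$ iff $a\le\neg b$. These are the involutive $FL_{ew}$-algebras of [Galatos et al. 07]. Their product distributes over all existing joins. Each $Q(W,I)$ is a complete affine algebra [Girard 87].

One frame will serve for all of them. A world of the *tree frame* $W_T$ is a finite record of questions and answers,

$$w=((d_1,x_1),\dots,(d_n,x_n)),\qquad n\ge0,\quad d_j\in\mathbb R,\quad x_j\in\Omega.$$

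A *node* is a finite sequence of reals, and $w$ *passes through* the initial segments of $(d_1,\dots,d_n)$. For a node $u$ of length $k$ and a Borel set $B\subseteq\Omega^k$, consider the set of worlds that pass through $u$ and have $(x_1,\dots,x_k)\in B$. These sets generate the events of $W_T$. An event thus mentions only countably many questions, and $W_T$ is not a standard Borel space.

**Theorem 1** *$W_T$ is a frame. Every affine algebra with $0\ne1$ and at most $2^{\aleph_0}$ elements embeds in $Q(W_T)$, by a map that preserves all existing countable joins and meets.*

In particular, the algebra of possibility distributions on a countable set embeds in $Q(W_T)$. At the level of truth values, Łukasiewicz combination is an instance of Dempster's.

### 2.2 THE PROOF SYSTEM AL

Sequents are pairs of finite multisets.

**Structural rules:**

$$A\vdash A\qquad \frac{\Gamma\vdash A,\Delta\quad\Gamma',A\vdash\Delta'}{\Gamma,\Gamma'\vdash\Delta,\Delta'}\qquad \frac{\Gamma\vdash\Delta}{\Gamma,A\vdash\Delta}\qquad\frac{\Gamma\vdash\Delta}{\Gamma\vdash A,\Delta}$$

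**Logical rules:**

$$\frac{\Gamma,A_i\vdash\Delta}{\Gamma,A_1\&A_2\vdash\Delta}\qquad\frac{\Gamma\vdash A,\Delta\quad\Gamma\vdash B,\Delta}{\Gamma\vdash A\&B,\Delta}$$

$$\frac{\Gamma,A\vdash\Delta\quad\Gamma,B\vdash\Delta}{\Gamma,A\oplus B\vdash\Delta}\qquad\frac{\Gamma\vdash A_i,\Delta}{\Gamma\vdash A_1\oplus A_2,\Delta}$$

$$\frac{\Gamma,A,B\vdash\Delta}{\Gamma,A\otimes B\vdash\Delta}\qquad\frac{\Gamma\vdash A,\Delta\quad\Gamma'\vdash B,\Delta'}{\Gamma,\Gamma'\vdash A\otimes B,\Delta,\Delta'}$$

$$\frac{\Gamma\vdash A,\Delta}{\Gamma,\neg A\vdash\Delta}\qquad\frac{\Gamma,A\vdash\Delta}{\Gamma\vdash\neg A,\Delta}\qquad \vdash\mathbf 1\qquad \mathbf 0\vdash$$

Notes:

1. AL is what remains of DPL when absorption, the distributivity axiom and the numerical rules are removed.

2. AL and its predicative version admit cut elimination, and derivability without extra axioms is decidable [Grishin 82].

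3. The distributivity axiom $(p\otimes r)\&(q\otimes r)\vdash(p\&q)\otimes r$ of DPL is not derivable, since every cut-free last step has a classically invalid premise. By the next theorem it fails for Dempster's rule.

**Theorem 2** *For a set $\Theta$ of sequents and a sequent $\Gamma\vdash\Delta$, the following are equivalent:*

1. *$\Gamma\vdash\Delta$ is derivable in AL from $\Theta$;*
2. *for every frame $W$, it holds in every interpretation in $Q(W)$ in which $\Theta$ holds;*
3. *it holds in every interpretation in $Q(W_T)$ in which $\Theta$ holds.*

The same calculus governs conflict measured by degree.

**Theorem 3** *Let a sequent have $n\ge1$ occurrences of atoms and constants, and let $0<c<2^{-n}$. If it is not valid in $Q(W)$, then it is not valid in $Q_c(W)$. Consequently a sequent is derivable in AL iff it is valid in $Q_c(W)$ for all frames $W$ and all $c\in(0,1)$.*

### 2.3 THE REAL LINE

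It is natural to ask whether $\mathbb R$, with its Borel sets, can replace $W_T$. As a measurable space, $\mathbb R$ is isomorphic to the set of valuations of countably many atoms, which is the canonical frame of Boldrin and Sossai. The answer depends on the axioms of set theory. Let CH be the continuum hypothesis, and let ME be the statement:

> For every countable family of subsets of $\Omega$, the measure $P$ has a countably additive extension that measures all of them.

If ZFC is consistent, then so is ZFC + ME [Carlson 84]. Consider the sequent

$$p,\quad q\&(\neg p\oplus r),\quad q\&(\neg p\oplus r)\ \vdash\ (q\&r)\otimes(q\&r).\tag{$*$}$$

**Theorem 4**

1. *Under CH, a sequent is valid in $Q(\mathbb R)$ iff it is derivable in AL.*
2. *The sequent $(*)$ is not derivable in AL. Under ME it is valid in $Q(\mathbb R)$.*

*Hence, if ZFC is consistent, both the completeness of AL for $Q(\mathbb R)$ and the validity of $(*)$ in $Q(\mathbb R)$ are independent of ZFC.*

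## 3 THE PREDICATIVE SYSTEM

### 3.1 THE SEMANTICS

We add $\forall$ and countably many variables, individual constants and predicate symbols. As usual, $\exists$ abbreviates $\neg\forall\neg$. An interpretation over a frame $W$ consists of a nonempty domain $D$, an element of $D$ for each constant, and a map $D^k\to Q(W)$ for each $k$-ary predicate symbol. For an assignment $\theta$ we put

$$\|\forall xA\|_\theta=\bigcap_{u\in D}\|A\|_{\theta[x/u]}.$$

### 3.2 THE PREDICATIVE PROOF SYSTEM AL\*

**Structural rules:** as in AL.

**Logical rules:** those of AL, together with

$$\frac{\Gamma,A(t)\vdash\Delta}{\Gamma,\forall xA(x)\vdash\Delta}\qquad\frac{\Gamma\vdash A(y),\Delta}{\Gamma\vdash\forall xA(x),\Delta}$$

where $y$ is not free in the conclusion.

**Theorem 5** *The equivalences of theorem 2 hold for AL\*, for closed sequents and arbitrary sets $\Theta$ of closed sequents.*

## 4 PROOFS OF THEOREMS

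We use four standard results from [Kechris 95]: Lusin's continuity theorem (17.12), disintegration of measures (17.35), Jankov–von Neumann selection (18.1), and the Lusin–Novikov theorem that a Borel set with countable sections is covered by countably many Borel graphs (18.10).

**Lemma 1** *Let $X,Y$ be sources on a standard Borel space, with $|XY|>0$. There is a probability measure $\mu$ on $X$, with $\Omega$-marginal $\nu\ll P$, such that $|X'Y|>0$ for every Borel $X'\subseteq X$ with $\mu(X')>0$.*

**Proof** Measurable selection gives a Borel set of pairs $(\omega,\omega')$ of positive measure, and on it a Borel map $w(\omega,\omega')\in X(\omega)\cap Y(\omega')$. Let $\mu$ be the law of $(\omega,w(\omega,\omega'))$ conditional on this set. □

The next lemma says that a source whose values are spread out meets some fixed null set. For a single map, results of this kind go back to [Mokobodzki 78]. The random choice of cylinders is the device of fractal percolation, as in [Hawkes 81].

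**Lemma 2** *Let $X$ be a source on a standard Borel space $S$. Let $\mu$ be a probability measure on $X$ with $\Omega$-marginal $\nu\ll P$ and disintegration $(\mu_\omega)$. For $j$ in a countable set, let $\rho_j:S\to\Omega$ and $B_j\subseteq\Omega\times S$ be Borel, with*

$$\mu_\omega\big(B_j(\omega)\cap\rho_j^{-1}\{\xi\}\big)=0\quad\text{for all }\omega,\xi.$$

*Then there is a null set $N$ such that $|X^N|>0$, where*

$$X^N=\{(\omega,w)\in X:\ \rho_j(w)\in N\text{ for all }j\text{ with }(\omega,w)\in B_j\}.$$

**Proof** Give $S$ a Polish topology. By Lusin's theorem there is a compact $C_0\subseteq X$ with $\mu(C_0)>0$ on which all the $\rho_j$ and the indicators of all the $B_j$ are continuous. Say that $\omega$ *survives* in $C$ if $\mu_\omega(C(\omega))>0$. Let $m(C)$ be the $\nu$-measure of the set of survivors.

Fix a compact $C\subseteq C_0$, an index $j$ and $\varepsilon\in(0,1)$. For clopen $U\subseteq\Omega$, the set

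$$C[U]=\{(\omega,w)\in C:(\omega,w)\notin B_j\text{ or }\rho_j(w)\in U\}$$

is compact. We claim that some $U$ has $P(U)\le\varepsilon$ and $m(C[U])\ge m(C)-\varepsilon$.

Form $U_n$ by keeping each cylinder of length $n$ independently with probability $\varepsilon/2$. Let $\omega$ survive in $C$. If it survives in $C\setminus B_j$, it survives in $C[U_n]$. Otherwise $\rho_j$ maps the restriction of $\mu_\omega$ to $C(\omega)$ to a nonzero atomless measure. The number $k_n$ of cylinders of length $n$ charged by this measure tends to infinity, and $\omega$ is lost with probability $(1-\varepsilon/2)^{k_n}$.

By dominated convergence, the expectation of $m(C)-m(C[U_n])$ tends to $0$. By Markov's inequality, $P(U_n)\le\varepsilon$ with probability at least $1/2$. The claim follows for large $n$.

Now let $(j_k)$ list each index infinitely often, and choose $\varepsilon_k>0$ with $\sum\varepsilon_k<m(C_0)$. Apply the claim repeatedly to get $C_{k+1}=C_k[U_k]$. The $\omega$ that survive in every $C_k$ form a set of positive $\nu$-measure, hence of positive $P$-measure. For these, $\bigcap_kC_k(\omega)\ne\emptyset$ by compactness. Finally, $N=\bigcup_j\bigcap_{k:j_k=j}U_k$ is null and $\bigcap_kC_k\subseteq X^N$. □

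**Marks.** Fix a frame $W$ and an affine algebra $G$ with $0\ne1$. A *mark* $f$ consists of an event $E_f$ (its *domain*), a measurable map $\rho_f:W\to\Omega$, and a *type* $t_f\in G$. It defines the source

$$g_f(\omega)=\{w\in E_f:\rho_f(w)=\omega\},$$

which reports a random value of $\rho_f$.

Suppose a family of marks is given. For a finite subfamily $F$ put $t_F=\prod_{f\in F}t_f$, with $t_\emptyset=1$. Let $K_F$ consist of the sources $X$ for which there are Borel maps $\xi_f:\Omega\to\Omega$, each with law $\ll P$, such that

$$X(\omega)\subseteq g_f(\xi_f(\omega))\quad\text{for all }\omega\text{ and all }f\in F.$$

The $\xi_f$ may depend on each other in any way. Put

$$T_a=\bigcup\{K_F:t_F\le a\}.$$

Then $g_f\in T_{t_f}$ and $T_1=M(W)$.

For a countable subfamily $J$, a null set $N$ and $a\in G$, define

$$J_N(w)=\{f\in J:w\in E_f,\ \rho_f(w)\notin N\},$$

$$O(J,N,a)=\{w:\ a\,t_F\ne0\text{ for every finite }F\subseteq J_N(w)\}.$$

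The event $O(J,N,a)$ is where a new mark of type $a$ can be placed without contradicting those in $J$.

Call the family *coherent* if for each finite $F$ with $t_F=0$ there is a null set $N$ such that no $w$ has $F_N(w)=F$. In that case $T_0\subseteq\bot$. Indeed, if $X\in K_F$ and $X(\omega)\ne\emptyset$, then some $\xi_f(\omega)$ lies in $N$.

If $F$ and $F'$ are disjoint, then $K_FK_{F'}\subseteq K_{F\cup F'}$. If they share a mark, then $K_FK_{F'}\subseteq\bot$, because two independent variables with atomless laws almost surely differ. So a coherent family satisfies

$$T_aT_b\subseteq T_{ab}\cup\bot,\qquad T_0\subseteq\bot.\tag{1}$$

**Lemma 3** *Let $e\in G$, $Y\in T_{\neg e}^\bot$ and $|XY|>0$. For every countable subfamily $J$ there is a null set $N$ with $Pl_X(O(J,N,e))>0$.*

**Proof** The sources $X,Y$ and the marks in $J$ factor through one map onto a standard Borel space $S$, so we may work on $S$. Take $\mu$ from lemma 1, with disintegration $(\mu_\omega)$. For $f\in J$, the set

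$$D_f=\{(\omega,\xi):\mu_\omega(g_f(\xi))>0\}$$

is Borel, and each section $D_f(\omega)$ is countable. Choose a null set $N_0$ that carries, for every $f\in J$, the $P$-singular part of the law of $\rho_f(w)$ under $\mu$. For finite $F\subseteq J$ let

$$X_F=\{(\omega,w)\in X:\ w\in E_f,\ (\omega,\rho_f(w))\in D_f,\ \rho_f(w)\notin N_0\text{ for all }f\in F\}.$$

We show that $\mu(X_F)=0$ whenever $e\,t_F=0$. Suppose not. By Lusin–Novikov there are Borel maps $\xi_f$ such that

$$X'=\{(\omega,w)\in X_F:\rho_f(w)=\xi_f(\omega)\text{ for all }f\in F\}$$

has positive $\mu$-measure. Let $\nu'$ be the $\Omega$-marginal of $\mu$ restricted to $X'$, and let $H=\{d\nu'/dP>0\}$. Replacing $X'$ by $X'\cap(H\times S)$ does not change its measure. For every null set $N$ and $f\in F$,

$$\nu'\{\xi_f\in N\}\le\mu\{\rho_f(w)\in N\setminus N_0\}=0,$$

and so $P(H\cap\{\xi_f\in N\})=0$. Redefine $\xi_f(\omega)=\omega$ outside $H$. Each $\xi_f$ now has law $\ll P$, so $X'\in K_F\subseteq T_{\neg e}$. But $|X'Y|>0$ by lemma 1, contrary to the hypothesis on $Y$.

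Delete from $X$ the countably many $\mu$-null sets $X_F$ with $e\,t_F=0$. Apply lemma 2 to what remains, with

$$B_f=\{(\omega,w):w\in E_f,\ (\omega,\rho_f(w))\notin D_f\}.$$

Its hypothesis holds by the definition of $D_f$. Enlarge the resulting $N$ to contain $N_0$.

Let $(\omega,w)\in X^N$ and let $F\subseteq J_N(w)$ be finite. For $f\in F$ we have $\rho_f(w)\notin N$, hence $(\omega,w)\notin B_f$. Thus $(\omega,w)\in X_F$. This point was not deleted, so $e\,t_F\ne0$. Therefore $X^N\subseteq\Omega\times O(J,N,e)$, and $|X^N|>0$ gives the result. □

**Lemma 4** *Let the family of marks be coherent and let $I\supseteq\bot$ be an ideal. Suppose that*

$$\Big(\bigcup_iT_{a_i}T_{b_i}\Big)^I\subseteq T_{\neg e}^{II}\quad\text{whenever }e=\bigvee_ia_ib_i\tag{2}$$

*for finite nonempty index sets. Then $h(a)=T_a^{II}$ is a homomorphism $G\to Q(W,I)$. If (2) also holds for countable index sets, then $h$ preserves existing countable joins and meets.*

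**Proof** Since $a_ib_i\neg e=0$, the reverse of inclusion (2) follows from (1). So the left side of (2) equals $h(\neg e)$.

Take the single pair $(a,1)$. As $T_a\subseteq T_aT_1\subseteq T_a\cup\bot$, we get $h(\neg a)=T_a^I=\neg h(a)$. In general, therefore,

$$h(e)=\neg h(\neg e)=\Big(\bigcup_iT_{a_i}T_{b_i}\Big)^{II}=\bigvee_ih(a_i)\otimes h(b_i).$$

Together with $h(1)=M(W)$, this covers products and joins. Meets and $0$ follow by negation. □

**Proof of theorem 1** Let $\Sigma$ be a nonempty countable set of nodes closed under initial segments. Put $\pi_\Sigma(w)=(v,x_1,\dots,x_k)$, where $v$ is the longest node of $\Sigma$ through which $w$ passes and $k$ is its length. This is a measurable map onto a countable disjoint union of powers of $\Omega$. Any countably many events are preimages of Borel sets under some $\pi_\Sigma$. So $W_T$ is a frame.

*The marks.* There are $2^{\aleph_0}$ null sets. Hence there is a map $d\mapsto(a_d,N_d)$ on $\mathbb R$ that takes every pair of an element of $G$ and a null set as a value uncountably often.

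By recursion on length, we make each nonempty node $u=v^\frown d$ into a mark. Let $J^v$ be the set of nonempty initial segments of $v$, including $v$ itself if it is nonempty. Put

$$t_u=a_d,\qquad E_u=\{w:w\text{ passes through }u\}\cap O(J^v,N_d,a_d).$$

If $u$ has length $k$, let $\rho_u(w)=x_k$ on the worlds passing through $u$, and let $\rho_u$ be constant elsewhere.

*Coherence.* Let $t_F=0$, so that $F\ne\emptyset$. If $F$ is not a chain, its domains have empty intersection. Otherwise let $u=v^\frown d$ be its longest node. If $F_{N_d}(w)=F$, then $w\in E_u$ and $F\setminus\{u\}\subseteq J^v_{N_d}(w)$. This gives $t_F\ne0$, a contradiction.

*Condition (2), for $I=\bot$ and countable index sets.* Let $X\notin T_{\neg e}^{\bot\bot}$, so that $|XY|>0$ for some $Y\in T_{\neg e}^\bot$. Choose $\Sigma$ such that $X$ factors through $\pi_\Sigma$. Let $J$ consist of the nonempty nodes of $\Sigma$, and take $N$ from lemma 3.

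Each $J_N(w)$ is finite and products distribute over joins, so

$$O(J,N,e)\subseteq\bigcup_iO(J,N,a_ib_i).$$

By countable subadditivity there are $i$ and $v\in\Sigma$ with $Pl_X(E)>0$, where $E$ consists of the worlds in $O(J,N,a_ib_i)$ whose longest node in $\Sigma$ is $v$.

Choose $d,d'$ with

$$(a_d,N_d)=(a_i,N),\qquad(a_{d'},N_{d'})=(b_i,N),\qquad v^\frown d\notin\Sigma.$$

Put $u=v^\frown d$ and $u'=u^\frown d'$. Let $w\in X(\omega)\cap E$, and let $\xi,\xi'\in\Omega$ be arbitrary. Form $w'$ by cutting $w$ at $v$ and appending $(d,\xi),(d',\xi')$.

Then $\pi_\Sigma(w')=\pi_\Sigma(w)$. So $w'\in X(\omega)$ and $J^v_N(w')=J_N(w)$. Since $a_ib_it_{J_N(w)}\ne0$, the world $w'$ lies in both $E_u$ and $E_{u'}$. Hence

$$w'\in X(\omega)\cap g_u(\xi)\cap g_{u'}(\xi').$$

Thus $|Xg_ug_{u'}|>0$, with $g_u\in T_{a_i}$ and $g_{u'}\in T_{b_i}$. This proves (2), and lemma 4 gives a homomorphism $h$.

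*Injectivity.* If $a\ne0$, a node $u$ of length one and type $a$ has $|g_u|=1$, so $h(a)\ne\bot$. If $a\not\le b$, then $a\neg b\ne0$. Hence $h(a)\otimes\neg h(b)\ne\bot$, that is, $h(a)\not\subseteq h(b)$. □

**Proof of theorems 2 and 5** The rules are sound in every complete affine algebra, so 1 implies 2. Clearly 2 implies 3.

Suppose $\Gamma\vdash\Delta$ is not derivable from $\Theta$. Let $G$ be the Lindenbaum algebra of all formulae, ordered by derivability from $\Theta$. It is a countable affine algebra. A sequent is derivable from $\Theta$ iff the class of its formula is $0$; in particular $0\ne1$ in $G$. In the predicative case the quantifier rules give

$$[\forall xA(x)]=\bigwedge_t[A(t)],$$

where $t$ ranges over the countably many terms.

Let $h$ be the embedding of theorem 1. Take the terms as domain, and give each atomic formula $A$ the value $h[A]$. Since $h$ preserves countable meets, induction shows that every formula $A$ has value $h[A]$ under the identity assignment. So $\Theta$ holds and $\Gamma\vdash\Delta$ does not. □

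For theorem 3 we need two operations on sources. The *independent union* of $X_0,X_1,\dots$ is the source $(\omega_k)_k\mapsto\bigcup_kX_k(\omega_k)$. Facts of $Q(W)$ are closed under it. We write $X^\infty$ when all the $X_k$ equal $X$. For $\lambda\in[0,1]$, the source $\lambda X$ is $X$ with probability $\lambda$ and empty otherwise, so $|(\lambda X)Y|=\lambda|XY|$.

**Lemma 5** *Let $\mathcal S\ne\emptyset$, and suppose $|XY|\le\eta$ for every countable independent union $X$ of members of $\mathcal S$. Then there is a Borel $H\subseteq\Omega$ with $P(H)\le\eta$ and $Y\setminus(H\times W)\in\mathcal S^\bot$. In particular $|YZ|\le\eta$ for all $Z\in\mathcal S^{\bot\bot}$.*

**Proof** For such a union $X$ let $H_X=\{\omega:Pl_X(Y(\omega))>0\}$. Then $P(H_X)=|X^\infty Y|\le\eta$. The sets $H_X$ are closed under countable unions, so one of them has maximal measure. Let $H$ be a Borel hull of it. For each $X\in\mathcal S$ we have $P(H_X\setminus H)=0$, which is the first assertion. The second follows at once. □

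**Proof of theorem 3** Write $\mathcal S^*$ for $\mathcal S^{\bot_c}$. Say that $\mathcal A'\in Q_c(W)$ is *$k$-close* to $\mathcal A\in Q(W)$ if

$$k^{-1}\mathcal A\subseteq\mathcal A'\quad\text{and}\quad k^{-1}\mathcal A^\bot\subseteq\mathcal A'^*.$$

Equivalently, $|XY|\le kc$ on $\mathcal A\times\mathcal A'^*$ and on $\mathcal A^\bot\times\mathcal A'$. The fact $\mathcal A^{**}$ is $2$-close to $\mathcal A$, and negation preserves $k$-closeness.

Let $\mathcal A'$ be $k$-close to $\mathcal A$ and let $\mathcal B'$ be $l$-close to $\mathcal B$, where $k,l\ge2$. Then $k+l\le kl$. We show that the products and the joins are $kl$-close. Meets follow by negation.

- *Product, first inclusion.* Let $Z\in(\mathcal A'\mathcal B')^*$. Then $|ZXY|\le klc$ for $X\in\mathcal A$ and $Y\in\mathcal B$. An independent union of products $X_jY_j$ is contained in the product of the unions of the $X_j$ and of the $Y_j$. So lemma 5 applies with $\mathcal S=\mathcal A\mathcal B$, and gives $|ZU|\le klc$ for all $U\in\mathcal A\otimes\mathcal B$.

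- *Product, second inclusion.* Let $X\in\mathcal A'$ and $Y\in\mathcal B'$. By lemma 5 with $\mathcal S=\mathcal A^\bot$, the source $X$ agrees with a member of $\mathcal A$ outside a set of probability at most $kc$. The same holds for $Y$ and $\mathcal B$, with $lc$. So $|UXY|\le(k+l)c$ for $U\in(\mathcal A\mathcal B)^\bot$, and $(kl)^{-1}U\in(\mathcal A'\mathcal B')^*$.

- *Join.* Let $Z\in\mathcal A'^*\cap\mathcal B'^*$. An independent union of members of $\mathcal A\cup\mathcal B$ is the union of a member of $\mathcal A$ and a member of $\mathcal B$. By lemma 5, $|ZU|\le(k+l)c$ for all $U\in\mathcal A\vee\mathcal B$. The second inclusion is immediate.

Suppose the formula of the sequent has value $\mathcal A\ne\bot$ in some interpretation in $Q(W)$. Interpret each atom $p$ in $Q_c(W)$ by $\|p\|^{**}$; the values of the constants are related in the same way. By induction, the new value $\mathcal A'$ is $2^n$-close to $\mathcal A$.

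Take $X\in\mathcal A$ with $|X|>0$. Then $2^{-n}X^\infty\in\mathcal A'$ and $|2^{-n}X^\infty|=2^{-n}>c$. So $\mathcal A'\ne\bot_c$. The last assertion follows from soundness and theorem 2. □

**Proof of theorem 4, part 1** Only completeness needs proof. We may take $W=\Omega$, which is Borel isomorphic to $\mathbb R$. There are no unused questions in this frame, so we first pass to a quotient in which every consistent source leaves room for further marks.

*The quotient.* For finite binary strings $s$, define $\sigma_s:W\to\Omega$ as follows. The map $\sigma_\emptyset$ is the identity, and $\sigma_{s0}(w),\sigma_{s1}(w)$ are the even and odd subsequences of $\sigma_s(w)$. Let $z_s(\omega)=\sigma_s^{-1}\{\omega\}$. Then

$$z_s=z_{s0}z_{s1}.$$

Put $\mathcal Z=\{z_s\}_s$ and $I=\mathcal Z^\bot$. This is an ideal containing $\bot$.

For every $\mathcal S$ we have $\mathcal S^I=(\mathcal S\mathcal Z)^\bot=(\mathcal S^{\bot\bot})^I$. Hence $Q(W,I)\subseteq Q(W)$. Moreover the map $\mathcal A\mapsto\mathcal A^{II}$ from $Q(W)$ onto $Q(W,I)$ preserves products, joins and constants, and fixes each member of $Q(W,I)$.

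It also preserves negation, i.e. $(\mathcal A^\bot)^{II}=\mathcal A^I$. One inclusion follows from $\mathcal A^\bot\subseteq\mathcal A^I$. For the other, let $X\in\mathcal A^I$ and $Y\in(\mathcal A^\bot)^I$. For each $s$ we have $Xz_{s0}\in\mathcal A^\bot$, so $YXz_{s0}\in I$, so $YXz_s\in\bot$. Thus $XY\in I$.

*The marks.* Let $G$ be the Lindenbaum algebra of AL, and let $a_*\ne0$ be the class of the formula of an underivable sequent. Start with one mark, of type $a_*$, with domain $W$ and map $\sigma_0$.

By CH, the quadruples $(X,a,b,s)$, with $X$ a source, $a,b\in G$ and $s$ a string, can be listed in order type $\omega_1$. At stage $\alpha$, let $J^\alpha$ be the countable set of marks already introduced, and let $(X,a,b,s)$ be the current quadruple. If some null set $N$ satisfies

$$Pl_X(O(J^\alpha,N,ab))>0,$$

choose one and add two marks. Both have domain $O(J^\alpha,N,ab)$. Their types are $a,b$ and their maps are $\sigma_{s0},\sigma_{s1}$. If there is no such $N$, add nothing.

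*Coherence.* Let $t_F=0$. Then $F$ contains a mark other than the first. Let $\alpha$ be the last stage that contributed to $F$, with data $a,b,N$. If $F_N(w)=F$, then $w\in O(J^\alpha,N,ab)$, and so

$$0\ne ab\,t_{F\cap J^\alpha}\le t_F,$$

a contradiction.

*Condition (2), for finite index sets.* Let $X\notin T_{\neg e}^{II}$. There are $Y\in T_{\neg e}^I$ and $s$ with $|XYz_s|>0$. Put $X'=Xz_{s1}$ and $Y'=Yz_{s0}$. Then $Y'\in T_{\neg e}^\bot$ and $|X'Y'|>0$.

Let $\alpha_i$ be the stage of $(X',a_i,b_i,s10)$, and let $J=\bigcup_iJ^{\alpha_i}$. Lemma 3 gives $N$ with $Pl_{X'}(O(J,N,e))>0$. If $a_ib_it_{F_i}=0$ for each $i$, then the finite set $F=\bigcup_iF_i$ has $e\,t_F=0$. Therefore

$$O(J,N,e)\subseteq\bigcup_iO(J,N,a_ib_i)\subseteq\bigcup_iO(J^{\alpha_i},N,a_ib_i).$$

So at some stage $\alpha_i$ two marks $f,f'$ were added, of types $a_i,b_i$, whose common domain $E$ has $|X'E|>0$. Now $g_fg_{f'}=Ez_{s10}$, whence

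$$Xg_fg_{f'}z_{s11}=X'E\notin\bot.$$

Thus $Xg_fg_{f'}\notin I$, which proves (2).

*Conclusion.* Lemma 4 gives a homomorphism $h:G\to Q(W,I)$. The first mark shows that $z_0\in h(a_*)$. Also $z_0\notin I$, since $|z_0z_1|=1$. Interpret each atom $p$ in $Q(W)$ by $h[p]$. The quotient map sends the value of the formula of our sequent to $h(a_*)\ne I$. So that value is not $\bot$. □

**Proof of theorem 4, part 2**

*Underivability.* Call a sequent *critical* if its right side is $(q\&r)\otimes(q\&r)$ and its left side consists of at most one $p$ and at most two occurrences of formulae from the list

$$q\&(\neg p\oplus r),\qquad q,\qquad\neg p\oplus r,\qquad r.$$

No critical sequent is an axiom. Consider the last rule of a shortest cut-free proof of a critical sequent.

- A left rule has a critical premise, contradicting minimality.
- Right weakening has a premise that is false when all atoms are true.
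- The right $\otimes$ rule has a premise $\Gamma'\vdash q\&r$ with at most one formula in $\Gamma'$. But neither $p$ nor any formula of the list classically entails $q\&r$.

AL is classically sound, so all three cases are impossible. By cut elimination, $(*)$ is not derivable.

*Validity under ME.* Again take $W=\Omega$. Let $\mathcal A,\mathcal B,\mathcal C$ interpret $p,q,r$, and let

$$X\in\mathcal A,\qquad Y_1,Y_2\in\mathcal B\cap(\mathcal A^\bot\vee\mathcal C).$$

It suffices to prove that $XY_1Y_2\in(\mathcal B\cap\mathcal C)\otimes(\mathcal B\cap\mathcal C)$. The idea is that $X$ can be used only once, but each of its outcomes $X(\omega)$ is an event and can be used twice.

Let $H_i=\{\omega:X(\omega)Y_i\notin\mathcal C\}$. Let $\mathcal K$ be the compact metrizable space of compact subsets of $\Omega\times W$; its members are sources. For $\omega\in H_i$, some $Z\in\mathcal C^\bot$ has $|Z\,X(\omega)Y_i|>0$. By lemma 1 and inner regularity, some compact $K^i_\omega\subseteq Z$ has the same two properties. For $\omega\notin H_i$ put $K^i_\omega=\emptyset$.

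The space $\mathcal K$ has a countable base. So ME gives an extension $P'$ of $P$ for which both maps $\omega\mapsto K^i_\omega$ are measurable. We take $P'$ complete. Let $\gamma_i$ be the law of $(\omega,K^i_\omega)$, a Borel probability measure on $\Omega\times\mathcal K$. On the standard space $(\Omega\times\mathcal K\times\Omega,\ \gamma_i\times P)$ define the source

$$U_i(\omega,K,\omega')=X(\omega)\cap K(\omega').$$

By Fubini's theorem, every source $V$ satisfies

$$|U_iV|=\int|X(\omega)\,K\,V|\,d\gamma_i(\omega,K)=\int|X(\omega)\,K^i_\omega\,V|\,dP'(\omega).$$

If $V\in\mathcal C$, the last integrand vanishes everywhere. If $V\in\mathcal A^\bot$, it is at most $|X(\omega)V|$, which vanishes $P$-almost everywhere. Hence $U_i\in(\mathcal A^\bot\vee\mathcal C)^\bot$, and so $|U_iY_i|=0$. For $V=Y_i$ the integrand is positive on $H_i$. Therefore $P'(H_i)=0$.

For $\omega\notin H_1\cup H_2$, both $X(\omega)Y_1$ and $X(\omega)Y_2$ lie in $\mathcal B\cap\mathcal C$, and their product is $X(\omega)Y_1Y_2$. Let $V\in((\mathcal B\cap\mathcal C)(\mathcal B\cap\mathcal C))^\bot$. The $P$-measurable function $\omega\mapsto|X(\omega)Y_1Y_2V|$ vanishes $P'$-almost everywhere, hence $P$-almost everywhere. Integrating gives $|XY_1Y_2V|=0$, as required.

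The independence statement follows, since CH and ME are each consistent relative to ZFC. □
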